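\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\T}{\mathsf{T}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Proof of Structure Recovery\\ in Networked Systems Obeying Conservation Laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a network governed by a conservation law, the injected flows $X$ and the node potentials $Y$ are related by $X=B^*Y$, where the sparse matrix $B^*$ records the edges. The main theorem of Rayas, Anguluri and Dasarathy (2022) states that an $\ell_1$-regularized likelihood estimator recovers the support of $B^*$ from order $d^2\log p$ samples of $Y$, for a network with $p$ nodes and degree $d$. We prove this theorem, exactly as stated, in a few lines. The proof shows that its Hessian regularity assumption is satisfied by no network, so that the statement is vacuous. We therefore also give a short proof of the same conclusions under a regularity assumption that can be met on every graph. The penalty, sample size and error bound are unchanged when the incoherence parameter $\alpha$ is at least $1/2$, and are rescaled by powers of $\alpha$ otherwise. The argument minimizes the objective over a box and tests optimality against one Newton step. It needs no fixed point theorem, matrix series or coercivity estimate. Three-node examples show that the regularity assumption cannot simply be deleted and that the rescaling of the penalty is necessary.
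\end{abstract}

\section{Introduction}
Consider a network on the nodes $[p]=\{1,\dots,p\}$ in which the flow on each edge is proportional to the difference of the potentials at its ends. Conservation of flow ties the potentials $Y\in\mathbb R^p$ to the injections $X\in\mathbb R^p$ through the balance equation
\[
X=B^*Y,
\]
and the edges are the non-zero off-diagonal entries of $B^*$. An electric circuit is the standard example, with voltages $Y$ and injected currents $X$. Rayas, Anguluri and Dasarathy \cite{RAD} introduced an $\ell_1$-regularized maximum likelihood estimator of $B^*$ that uses samples of $Y$ and the covariance of $X$. Their Theorem~1, the subject of this paper, asserts support recovery, an element-wise error bound and sign consistency. The estimator has since been extended to stationary processes \cite{WSS} and given a faster algorithm \cite{MA}. We know of no other proof of the theorem.

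We first recall the available proof techniques. The analysis in \cite{RAD} adapts the primal-dual witness method \cite{W}, in the form developed for the graphical LASSO by Ravikumar et al.\ \cite{RWRY}. It combines a coercivity argument, a dual feasibility lemma, a matrix series for the Taylor remainder, Brouwer's fixed point theorem and a master lemma. The general theory of Li et al.\ \cite{LSRC} localizes the estimator in the Euclidean norm. For graphical models it requires order $s^2\log p$ samples, where $s$ counts all non-zero entries, so it does not give the rate $d^2\log p$.

Our contributions are as follows.
\begin{itemize}
\item We prove \cite[Theorem 1]{RAD}, with its hypotheses and constants unchanged, from a single norm inequality (Theorem~\ref{thm:1}). The inequality shows that assumption [A2] of that theorem never holds.
\item We prove the conclusions of that theorem under a satisfiable replacement for [A2] (Theorem~\ref{thm:2}). One short lemma yields the existence, the support and the error bound of the estimator together. The only outside tools are textbook convexity and Bernstein's inequality.
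\item We show that the new hypotheses can be met on every graph, that the theorem is false if [A2] is merely deleted, and that the penalty must grow like $1/\alpha$ (Section~\ref{sec:ex}).
\end{itemize}

\noindent\textbf{Organization of the paper}: Section~\ref{sec:setup} describes the model. Section~\ref{sec:main} states the results and proves Theorem~\ref{thm:1}. Section~\ref{sec:ex} gives examples, and Section~\ref{sec:disc} lists open questions. The remaining proofs are in the Appendix.

\smallskip
\noindent\textbf{Notation}: For a matrix $A$, let $\|A\|_\infty=\max_{i,j}|A_{ij}|$, $\nu_A=\max_i\sum_j|A_{ij}|$ and $\|A\|_{1,\mathrm{off}}=\sum_{i\ne j}|A_{ij}|$. The norm $\nu$ is sub-multiplicative, satisfies $\|AU\|_\infty\le\nu_A\|U\|_\infty$, and dominates the operator norm $\|\cdot\|_2$ on symmetric matrices. We put $\langle A,U\rangle=\Tr(A^\T U)$. A $p^2\times p^2$ matrix $M$ acts on a $p\times p$ matrix $U$ through vectorization, and the result is written $M[U]$. Sets of index pairs used as subscripts, as in $U_E$ and $M_{E^cE}$, denote restrictions.

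\section{Problem Setup}\label{sec:setup}
Let $B^*$ and $\Sigma_X$ be symmetric positive definite $p\times p$ matrices, and abbreviate
\[
G={B^*}^{-1},\qquad K=\Sigma_X^{-1}.
\]
The matrix $K$ is called $D^2$ in \cite{RAD}. The vector $X$ has mean zero and covariance $\Sigma_X$, so $Y=GX$ has covariance $\Sigma^*=(B^*KB^*)^{-1}$. In particular,
\begin{equation}\label{eq:id}
KB^*\Sigma^*=G=\Sigma^*B^*K .
\end{equation}
Let $E=\{(i,j):B^*_{ij}\neq0\}$, which contains the diagonal, and let $d$ be the largest number of non-zero entries in a row of $B^*$. Let $S$ be the average of $YY^\T$ over $n$ i.i.d.\ samples, and put $W=S-\Sigma^*$. For $\lambda>0$, the estimator of \cite{RAD} is
\begin{equation}\label{eq:est}
\widehat B=\argmin_{B=B^\T\succ0}\ \big[\ell(B)+\lambda\|B\|_{1,\mathrm{off}}\big],\qquad \ell(B)=\Tr(KBSB)-2\log\det B .
\end{equation}

\section{The Convex Estimator and Its Guarantees}\label{sec:main}
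The trace term in \eqref{eq:est} equals $\|K^{1/2}BS^{1/2}\|_F^2$, and $-\log\det$ is strictly convex. The objective is thus strictly convex and has at most one minimizer. On the space of symmetric matrices,
\[
\nabla\ell(B)=KBS+SBK-2B^{-1}.
\]
The subgradients of $\|\cdot\|_{1,\mathrm{off}}$ at $B$ are the symmetric matrices $Z$ with zero diagonal such that $\|Z\|_\infty\le1$ and $Z_{ij}=\sign(B_{ij})$ at every non-zero off-diagonal entry of $B$.

\subsection{Statement of main results}
Two Hessians are relevant:
\[
\Gamma^*=G\otimes G,\qquad H^*=\tfrac14\,(\Sigma^*\otimes K+K\otimes\Sigma^*+2\,G\otimes G).
\]
The first is the Hessian of $-\log\det$ at $B^*$. The second is a quarter of the Hessian of the whole expected loss. Let $M$ be either of them. Then $M$ is symmetric positive definite, and $M[U^\T]=M[U]^\T$. Put $\omega=\nu_{M^{-1}}$. For $M=\Gamma^*$, the following assumptions and constants are those of \cite{RAD}.

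\medskip
\textbf{[A1] Mutual incoherence.} $\nu_{M_{E^cE}(M_{EE})^{-1}}\le1-\alpha$ for some $\alpha\in(0,1]$.

\textbf{[A2] Hessian regularity.} $\omega\le 1/(4d\,\|\Sigma^*\|_\infty\,\nu_K)$.

\textbf{[A3] Row norm.} $\nu_{B^*}\ge c$ for some constant $c>0$.

\medskip
\noindent Given $\sigma>0$, and noting that $\|\Sigma^*\|_\infty=\max_i\Sigma^*_{ii}$, set
\begin{gather*}
C_0=16\sqrt2\,(1+4\sigma^2)\,\|\Sigma^*\|_\infty\,\nu_K\nu_{B^*},\\
C_1=12\,C_0\max\{\omega\nu_G,\ 2\omega^2\nu_G^3,\ 2/(\alpha d)\},\qquad C_2=4\omega C_0 .
\end{gather*}
A random variable $\xi$ is sub-Gaussian with parameter $\sigma$ if $\mathbb Ee^{t\xi}\le e^{\sigma^2t^2/2}$ for all real $t$.

\begin{theorem}[{Support recovery, as stated in \cite[Theorem 1]{RAD}}]\label{thm:1}
Let each $Y_i/\sqrt{\Sigma^*_{ii}}$ be sub-Gaussian with parameter $\sigma$, let $\tau>2$, and assume \textup{[A1]--[A3]} with $M=\Gamma^*$. If
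\[
\lambda=C_0\sqrt{\tau\log(4p)/n}\quad\text{and}\quad n>C_1^2d^2(\tau\log p+\log4),
\]
then, with probability at least $1-p^{2-\tau}$:
\begin{itemize}
\item[(a)] $\widehat B_{E^c}=0$;
\item[(b)] $\|\widehat B-B^*\|_\infty\le C_2\sqrt{(\tau\log p+\log4)/n}$;
\item[(c)] $\sign(\widehat B_{ij})=\sign(B^*_{ij})$ on $E$, provided that every non-zero off-diagonal entry of $B^*$ has absolute value at least $2C_2\sqrt{(\tau\log p+4)/n}$.
\end{itemize}
\end{theorem}

We will see that this theorem holds because [A2] cannot be met. The role of [A2] in \cite{RAD} is to make the curvature of the trace term small in comparison with $\Gamma^*$. By \eqref{eq:id}, however, the two terms of the expected loss have equal curvature in the direction $B^*$. What can be small is the difference between $H^*$ and $\Gamma^*$, which suggests the following replacement.

\medskip
\textbf{[A2$'$] Hessian proximity.} $\omega\,\nu_{H^*-M}\le\alpha/20$.

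\begin{theorem}[Support recovery, non-vacuous form]\label{thm:2}
Let $M\in\{\Gamma^*,H^*\}$ and $\beta=\min\{1,2\alpha\}$. Theorem~\ref{thm:1} holds with \textup{[A1]} and \textup{[A2$'$]} for this $M$ in place of \textup{[A1]--[A3]}, and with $(C_0/\beta,\ C_1/\beta^2,\ C_2/\beta)$ in place of $(C_0,C_1,C_2)$.
\end{theorem}

For $M=\Gamma^*$ and $\alpha\ge1/2$, this is the theorem of \cite{RAD} with the same incoherence condition and the same constants, with [A2$'$] substituted for [A2] and with [A3] dropped. For $M=H^*$, condition [A2$'$] is automatic, and incoherence is the only structural assumption. Imposing incoherence on the Hessian of the whole loss is the usual choice for $M$-estimators; see \cite{LSRC}.

\subsection{Outline of the analysis}
Theorem~\ref{thm:1} follows by taking norms in the identity $M[B^*]=KB^*\Sigma^*$. For Theorem~\ref{thm:2} we minimize the objective over the compact box
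\[
\mathbb B=\{B^*+\Delta:\ \Delta=\Delta^\T,\ \Delta_{E^c}=0,\ \|\Delta\|_\infty\le r\},\qquad r=\omega\lambda/2 .
\]
The Newton step from the minimizer stays in $\mathbb B$, so first-order optimality forces the step to vanish. Incoherence then shows that the minimizer over $\mathbb B$ solves \eqref{eq:est}.

This last step is the primal-dual witness idea of \cite{W}. The observation that a Newton map preserves a box is from \cite[Lemma 6]{RWRY}, where it is combined with Brouwer's theorem, as it is in \cite{RAD}. Testing first-order optimality under a side constraint is also a familiar device; see \cite{LW}, where the test point is the true parameter. Our simplification is to take the Newton step as the test point.

\subsection{Supporting lemmas and the proof of Theorem~\ref{thm:1}}

\begin{lemma}[A lower bound valid for every network]\label{lem:1}
For $M\in\{\Gamma^*,H^*\}$ we have $d\,\omega\,\nu_K\|\Sigma^*\|_\infty\ge1$.
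\end{lemma}
\begin{proof}
By \eqref{eq:id} and $GB^*G=G$, we have $M[B^*]=G=KB^*\Sigma^*$. Hence
\[
\|B^*\|_\infty\le\omega\,\|KB^*\Sigma^*\|_\infty\le\omega\,\nu_K\,\nu_{B^*}\|\Sigma^*\|_\infty\le\omega\,\nu_K\,d\,\|B^*\|_\infty\|\Sigma^*\|_\infty .
\]
Divide by $\|B^*\|_\infty>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:1}]
Assumption [A2] says that $d\,\omega\,\nu_K\|\Sigma^*\|_\infty\le1/4$, which contradicts Lemma~\ref{lem:1}. No pair $(B^*,\Sigma_X)$ meets the hypotheses, and the implication holds.
\end{proof}

\begin{remark}[Other readings]
The contradiction does not depend on a notational convention. Since $B^*$ is supported on $E$, the proof also works with $(\Gamma^*_{EE})^{-1}$ in place of ${\Gamma^*}^{-1}$. If $d\ge1$ counts only off-diagonal entries, the lower bound becomes $d/(d+1)\ge1/2$, which still exceeds $1/4$.
\end{remark}

\begin{remark}[On the original argument]
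We use none of the lemmas of \cite{RAD}. The proof of the master lemma in the June 2022 version infers $\alpha/24\le\alpha\lambda/24$ from $\lambda<1$, which gives the reverse inequality. That step is where the dependence of $\lambda$ on $\alpha$ is lost.
\end{remark}

Theorem~\ref{thm:2} needs two further lemmas, both deterministic. For $B\succ0$, define the remainder
\[
N(B)=\nabla\ell(B)-4M[B-B^*].
\]

\begin{lemma}[Remainder bound]\label{lem:2}
Assume \textup{[A2$'$]} and
\begin{equation}\label{eq:cond}
\nu_K\nu_{B^*}\|W\|_\infty\le\frac{\beta\lambda}{15},\qquad d\lambda\max\{\omega\nu_G,\,2\omega^2\nu_G^3\}\le\frac\beta6 .
\end{equation}
Then every $B\in\mathbb B$ satisfies $B\succ0$ and $\|N(B)\|_\infty\le\alpha\lambda/2$.
\end{lemma}

\begin{lemma}[Witness in a box]\label{lem:3}
Assume \textup{[A1]}, and suppose that every $B\in\mathbb B$ satisfies $B\succ0$ and $\|N(B)\|_\infty\le\alpha\lambda/2$. Then $\widehat B$ exists and lies in $\mathbb B$.
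\end{lemma}

Bernstein's inequality supplies \eqref{eq:cond}, and (a)--(c) can be read off from $\widehat B\in\mathbb B$.

\section{Examples}\label{sec:ex}
\emph{(i) The hypotheses of Theorem~\ref{thm:2} can be met on every graph.} Take $\Sigma_X=I$ and any symmetric $B^*$ with $\nu_{B^*-I}\le1/10$. This allows an arbitrary graph with edge weights of order $1/d$. From $G-I=G(I-B^*)$ we get $\nu_{G-I}\le1/9$, and hence $\nu_{\Gamma^*-I}\le19/81<1/3$. Thus $\nu_{\Gamma^*_{E^cE}}\le1/3$ and $\nu_{(\Gamma^*_{EE})^{-1}}\le3/2$, so [A1] holds for $M=\Gamma^*$ with $\alpha=1/2$. Since $\Sigma^*=G^2$,
\[
H^*-\Gamma^*=\tfrac14\big((G-I)\otimes I-I\otimes(G-I)\big)^2 .
\]
Therefore $\omega\,\nu_{H^*-\Gamma^*}\le(11/10)^2/81<1/40$, which is [A2$'$]. For fixed $\sigma$, the constants $C_0,C_1,C_2$ are bounded independently of $p$ and $d$.

\medskip
\noindent\emph{(ii) Neither change in Theorem~\ref{thm:2} can be omitted.} Let $p=3$ and let $X$ be Gaussian. Take $\lambda=c/\sqrt n$, and let $\mathcal A_n$ be the event that $\widehat B_{E^c}=0$ and $\|\widehat B-B^*\|_\infty\le c'/\sqrt n$. For $\tau\ge3$, conclusions (a) and (b) assert that $\mathbb P(\mathcal A_n)\ge2/3$ for particular $c,c'$ and all large $n$.

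\begin{proposition}\label{prop}
The following models exist on the path with three nodes.
\begin{itemize}
\item[(a)] A model with $\Sigma_X=I$ that satisfies \textup{[A3]}, and \textup{[A1]} for $M=\Gamma^*$ and $\alpha=1/2$, in which $\limsup_n\mathbb P(\mathcal A_n)\le1/2$ for all $c,c'>0$.
\item[(b)] For each $\alpha\in(0,1/2)$, a model with $H^*=\Gamma^*$ that satisfies \textup{[A1]} and has $C_0$ bounded by an absolute constant, in which $\limsup_n\mathbb P(\mathcal A_n)\le1/2+2c\alpha$ for all $c,c'>0$.
\end{itemize}
\end{proposition}

By (a), Theorem~\ref{thm:1} becomes false if [A2] is deleted, whatever the constants. By (b), one needs $c\ge1/(12\alpha)$ even when the left side of [A2$'$] is zero.

\section{Discussion and Future Work}\label{sec:disc}
The main theorem of \cite{RAD} is true as stated, but vacuously so. Its intended content, recovery from order $d^2\log p$ samples, holds once incoherence is imposed on the Hessian of the whole loss, or on $\Gamma^*$ when the two are close. For small $\alpha$ the factor $1/\alpha$ in the penalty is necessary. We do not know whether the accompanying powers of $\alpha$ in the sample size are optimal. Lemmas~\ref{lem:2} and~\ref{lem:3} depend on the data only through $\|W\|_\infty$, so they can be combined with tail bounds for heavy-tailed or dependent samples. It would be useful to carry this out for the spectral estimator of \cite{WSS}.

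\section*{Appendix}
\noindent\textbf{Overview}: We prove Lemma~\ref{lem:2}, Lemma~\ref{lem:3} and Theorem~\ref{thm:2}. We then prove Proposition~\ref{prop}, on which neither theorem depends. The proof of Theorem~\ref{thm:2} uses two textbook facts.

\smallskip
\noindent\emph{First-order optimality} \cite[Theorem 27.4]{R}. If $x$ minimizes a convex function $f$ over a convex set $\mathcal C$ contained in the interior of its domain, then some $J\in\partial f(x)$ satisfies $\langle J,y-x\rangle\ge0$ for all $y\in\mathcal C$.

\smallskip
\noindent\emph{Bernstein's inequality} \cite[Theorem 2.10]{BLM}. Suppose that $\mathbb E|\xi|^q\le\frac12q!\,v\,a^{q-2}$ for all integers $q\ge2$. Then, for $t>0$, the mean of $n$ independent copies of $\xi$ is within $\sqrt{2vt/n}+at/n$ of $\mathbb E\xi$ with probability at least $1-2e^{-t}$.

\begin{proof}[Proof of Lemma~\ref{lem:2}]
Since $r=\omega\lambda/2$, the second condition in \eqref{eq:cond} gives
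\[
dr\nu_G\le1/12,\qquad dr^2\nu_G^3\le\beta\lambda/48 .
\]
Let $B=B^*+\Delta\in\mathbb B$, so that $\|\Delta\|_2\le\nu_\Delta\le dr\le1/(12\nu_G)$. Both $\nu_{B^*}$ and the least eigenvalue of $B^*$ are at least $1/\nu_G$. Hence
\[
B\succ0,\qquad\|B^{-1}\|_2\le\tfrac{12}{11}\nu_G,\qquad\nu_B\le\tfrac{13}{12}\nu_{B^*}.
\]
By \eqref{eq:id} and the exact identity $B^{-1}=G-G\Delta G+G\Delta B^{-1}\Delta G$,
\begin{equation}\label{eq:N}
N(B)=(KBW+WBK)-2(\Delta G)^\T B^{-1}(\Delta G)+4(H^*-M)[\Delta].
\end{equation}
The columns of $\Delta$ have Euclidean norm at most $r\sqrt d$, so those of $\Delta G$ have Euclidean norm at most $\nu_Gr\sqrt d$. Bounding the three terms of \eqref{eq:N} in turn,
\[
\|N(B)\|_\infty\le\tfrac{13}{6}\nu_K\nu_{B^*}\|W\|_\infty+\tfrac{24}{11}dr^2\nu_G^3+4r\,\nu_{H^*-M}
\le\Big(\frac{13\beta}{90}+\frac{\beta}{22}+\frac{\alpha}{10}\Big)\lambda .
\]
This is at most $\alpha\lambda/2$, because $\frac{13}{90}+\frac1{22}<\frac15$ and $\beta\le2\alpha$.
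\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:3}]
For every $V$ supported on $E$, assumption [A1] gives
\begin{equation}\label{eq:inc}
\|M[V]_{E^c}\|_\infty\le(1-\alpha)\|M[V]_E\|_\infty,\quad\text{and so}\quad\|V\|_\infty\le\omega\|M[V]\|_\infty=\omega\|M[V]_E\|_\infty .
\end{equation}
Let $B=B^*+\Delta$ minimize the objective of \eqref{eq:est} over the compact set $\mathbb B$. By first-order optimality, $\|\cdot\|_{1,\mathrm{off}}$ has a subgradient $Z$ at $B$ such that
\[
J=4M[\Delta]+N(B)+\lambda Z\quad\text{satisfies}\quad\langle J,B'-B\rangle\ge0\ \text{ for all }B'\in\mathbb B .
\]
Since $M_{EE}\succ0$, there is a unique $U$ supported on $E$ with $4M[U]_E=J_E$. It is symmetric, because $U^\T$ solves the same equation. By construction,
\begin{equation}\label{eq:step}
\|4M[\Delta-U]_E\|_\infty=\|(N(B)+\lambda Z)_E\|_\infty\le(1+\alpha/2)\lambda .
\end{equation}
Now \eqref{eq:inc} gives $\|\Delta-U\|_\infty\le3\omega\lambda/8\le r$, so we may take $B'=B-U$. This yields
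\[
0\le-\langle J,U\rangle=-4\langle M[U],U\rangle .
\]
As $M\succ0$, it follows that $U=0$, and hence $J_E=0$.

With $U=0$, \eqref{eq:inc} and \eqref{eq:step} give
\[
\|\nabla\ell(B)_{E^c}\|_\infty\le(1-\alpha)(1+\alpha/2)\lambda+\alpha\lambda/2<\lambda .
\]
Since $B_{E^c}=0$, the matrix $Z$ remains a subgradient when its entries on $E^c$ are reset to those of $-\nabla\ell(B)/\lambda$. Then $\nabla\ell(B)+\lambda Z=0$, so $B$ is the unique solution of \eqref{eq:est}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:2}]
The probability bound is trivial for $p=1$, so let $p\ge2$. Put $t=\tau\log p+\log4$ and $\varepsilon=\sqrt{t/n}$. Since $t\le\tau\log(4p)\le3t$, the hypotheses on $\lambda$ and $n$ give
\[
C_0\varepsilon\le\beta\lambda\le2C_0\varepsilon,\qquad C_1d\,\varepsilon<\beta^2 .
\]
The second condition in \eqref{eq:cond} follows, as its left side is at most $d\cdot(2C_0\varepsilon/\beta)\cdot C_1/(12C_0)\le\beta/6$. Moreover, Lemma~\ref{lem:1} and $\nu_{B^*}\nu_G\ge1$ give $C_1d\ge12$, so $\varepsilon<1/12$.

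Let $b=\sigma^2\|\Sigma^*\|_\infty$. Integrating the tail bound $\mathbb P(|Y_i|>x)\le2e^{-x^2/(2b)}$ gives $\mathbb EY_i^{2q}\le2\,q!\,(2b)^q$. By Cauchy--Schwarz, $\mathbb E|Y_iY_j|^q$ obeys the same bound. Apply Bernstein's inequality to each $Y_iY_j$, with $v=16b^2$ and $a=2b$. With probability at least $1-2p^2e^{-t}\ge1-p^{2-\tau}$,
\[
\|W\|_\infty\le(4\sqrt2+2\varepsilon)\,b\varepsilon\le6b\varepsilon .
\]
Since $C_0\ge90\,b\,\nu_K\nu_{B^*}$, the first condition in \eqref{eq:cond} holds on this event.

Lemmas~\ref{lem:2} and~\ref{lem:3} now give $\widehat B\in\mathbb B$. This proves (a). It also proves (b), because $r\le\omega C_0\varepsilon/\beta=C_2\varepsilon/(4\beta)$. Under the hypothesis of (c), every non-zero off-diagonal entry of $B^*$ exceeds $r$ in absolute value and therefore keeps its sign. The diagonal entries of $\widehat B$ and $B^*$ are all positive.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
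We adapt the argument for the necessity of the irrepresentable condition for the LASSO \cite{ZY}. For $\rho\in(0,1)$ and small $\eta>0$, let
\[
P=\begin{pmatrix}1&\rho\\ \rho&12\end{pmatrix},\qquad
B^*=\begin{pmatrix}1&0\\0&P^{-1}\end{pmatrix}-\eta\,(e_1e_2^\T+e_2e_1^\T).
\]
Then $B^*\succ0$ and $E^c=\{(1,3),(3,1)\}$. Let $h_M$ be row $(1,3)$ of $M_{E^cE}(M_{EE})^{-1}$. The other row is a permutation of it, so [A1] reads $\|h_M\|_1\le1-\alpha$.

\emph{The limit $\eta\downarrow0$.} With $E$ held fixed, $h_M$ is continuous in $\eta$. At $\eta=0$ we have $G=\operatorname{diag}(1,P)$. If $\Sigma_X$ is $I$ or $B^*$, then $M$ preserves the span of $e_1e_2^\T$ and $e_1e_3^\T$, and acts there by a symmetric $2\times2$ matrix $Q$. So the limit of $h_M$ has a single non-zero entry, equal to $Q_{12}/Q_{11}$, in position $(1,2)$. For $M=\Gamma^*$ we have $Q=P$, and this entry is $\rho$. For $M=H^*$ and $\Sigma_X=I$ we have $Q=(I+P)^2/4$, and the entry is $15\rho/(4+\rho^2)$.

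\emph{A necessary condition.} Fix $\eta>0$, take $M=H^*$, and write $h=h_{H^*}$. Let $z\in\mathbb R^E$ equal $\sign(B^*_{ij})$ off the diagonal and $0$ on it, so that $z_{12}=-1$. Put $\gamma=1+h\cdot z$. Define a matrix $T$ by $T_{13}=1$, $T_{31}=0$ and $T_E=-h$. Then $\langle T,H^*[V]\rangle=0$ for every $V$ supported on $E$.

On $\mathcal A_n$ and for large $n$, optimality gives $4H^*[\widehat B-B^*]+N(\widehat B)+\lambda Z=0$, with $Z_E=z$ and $|Z_{13}|\le1$. Pairing with $T$, we obtain
\[
\sqrt n\,\langle T,N(\widehat B)\rangle=c\,(h\cdot z-Z_{13})\le c\gamma .
\]
By \eqref{eq:N}, on $\mathcal A_n$ the left side equals $\sqrt n\,\langle T,KB^*W+WB^*K\rangle+O(\|W\|_\infty+n^{-1/2})$. The central limit theorem therefore gives
\begin{equation}\label{eq:clt}
\limsup_n\mathbb P(\mathcal A_n)\le\mathbb P(\xi\le c\gamma),
\end{equation}
where $\xi$ is a centered Gaussian variable with the variance of $Y^\T B^*K(T+T^\T)Y$.

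\emph{Part (a).} Take $\Sigma_X=I$ and $\rho=1/3$. As $\eta\downarrow0$, we have $\|h_{\Gamma^*}\|_1\to1/3$ and $\gamma\to1-45/37<0$. For small $\eta$, [A1] thus holds for $\Gamma^*$ with $\alpha=1/2$, and the bound in \eqref{eq:clt} is at most $1/2$. Assumption [A3] holds because $\nu_{B^*}\ge1$.

\emph{Part (b).} Take $\Sigma_X=B^*$ and $\rho=1-2\alpha$. Then $K=\Sigma^*=G$, so $H^*=\Gamma^*$. As $\eta\downarrow0$, we have $\|h\|_1\to1-2\alpha$ and $\gamma\to2\alpha$. Also $\frac12I\prec P\prec13I$. For small $\eta$, then, [A1] holds, $\gamma\le3\alpha$, and $\frac12I\prec G\prec13I$. Since $\sigma=1$, the last fact bounds $C_0$ by an absolute constant. It also gives
\[
\operatorname{Var}\xi=2\,\|G^{1/2}(T+T^\T)G^{1/2}\|_F^2\ge\tfrac12\|T+T^\T\|_F^2\ge1 .
\]
The bound in \eqref{eq:clt} is therefore at most $\frac12+3c\alpha/\sqrt{2\pi}\le\frac12+2c\alpha$.
\end{proof}

\end{document}
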